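# A Sharp Computational Threshold for Variable Selection, Attained by Reversible Jump PDMP Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reversible jump samplers based on piecewise deterministic Markov processes (PDMPs) explore a spike-and-slab posterior along continuous paths, and change model only when a parameter equals zero. We ask when they mix quickly, and whether bolder moves could do better. We answer both questions for the class of targets whose negative log-density has Hessian between $mI$ and $MI$. The prior enters through one number, $\kappa$, which sets the rate at which variables are added, and we find its critical value $\kappa_c(m,M)$ explicitly. If $\kappa\ge\kappa_c$, the reversible jump Bouncy Particle Sampler mixes in polynomial time on every target in the class. If $\kappa<\kappa_c$, every algorithm needs, in the worst case, a number of evaluations of the log-density and its derivatives that is exponential in the number of variables. Both statements come from a criterion for general product priors. A Brascamp–Lieb inequality for a single variable either holds, and then it holds in every dimension, or fails, and then sampling is exponentially hard. For priors that select variables in groups it always fails.

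## 1 Introduction

Samplers built from piecewise deterministic Markov processes (PDMPs), such as the Bouncy Particle Sampler (Bouchard-Côté et al., 2018) and ZigZag (Bierkens et al., 2019), use the target only through the gradient of its log-density. Their convergence is well understood when the negative log-density is smooth and strongly convex (Andrieu et al., 2021; Lu and Wang, 2022).

Chevallier et al. (2020) extended them to variable selection. In their samplers a variable may leave the model when its parameter reaches zero, and it returns at a rate that does not involve the likelihood. Bierkens et al. (2023) give a related construction. Unlike reversible jump MCMC (Green, 1995), these samplers never move the parameter discontinuously. One might expect this to limit the problems they can solve.

However, little is known about their mixing in high dimensions. Bierkens et al. (2023) argue heuristically, and Eberle et al. (2025) treat a sticky process in one dimension. For other algorithms, the guarantees we know of concern Gaussian linear regression. They assume a separation of strong and weak signals (Yang et al., 2016), restricted isometry or a random design (Kumar et al., 2025, 2026), or a narrow spectrum (Montanari and Wu, 2024). All of these are sufficient conditions.

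This paper gives a condition that is both necessary and sufficient. Consider the targets

$$\pi(\mathrm dx)\propto e^{-U(x)}\prod_{j=1}^p\{\delta_0(\mathrm dx_j)+\kappa\,\mathrm dx_j\},\qquad mI\preceq\nabla^2U\preceq MI.\tag{1}$$

Put $\nu=m/M$, let $D_{1-\nu}$ be the parabolic cylinder function, and define

$$\kappa_c=\sqrt{\frac M{2\pi}}\;\Gamma(\nu)\,\max_{z\in\mathbb R}\big\{-D_{1-\nu}(z)\,D_{1-\nu}(-z)\big\}.\tag{2}$$

We show in Section 4 that the reversible jump Bouncy Particle Sampler samples all these targets in polynomial time when $\kappa\ge\kappa_c$. When $\kappa<\kappa_c$, no algorithm can do so with fewer than $e^{cp}$ evaluations of $U$ and its derivatives. The lower bound needs no assumption from complexity theory. Thus on this class the sampler runs in polynomial time whenever any algorithm does. Thresholds of this type are known for some discrete spin systems (Weitz, 2006; Sly, 2010; Eldan et al., 2022; Galanis et al., 2024). We know of none for variable selection.

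Our upper bound adapts the induction on dimension of Brascamp and Lieb (1976). Its hypothesis is close to the criterion of Helffer (1998), for which see also Ledoux (2001) and Wang (2024). We show that the induction can carry jumps between models, provided they leave the position unchanged, and that its hypothesis is necessary for any algorithm to succeed. The proof of necessity amplifies a one-variable effect through large blocks, as in Galanis et al. (2024). It then hides a well in the manner of Nemirovski and Yudin (1983), a device that He and Zhang (2025) use for sampling. The difference here is that the function being queried must stay strongly convex.

The argument applies to general product priors, and we give it in that form in Section 3. Section 5 has examples. All proofs are in the appendix.

## 2 Model Choice and Reversible Jump PDMPs

### 2.1 Variable Selection

Give the parameters $x_1,\dots,x_p$ independent priors $(1-w)\delta_0+w\mathcal N(0,\tau^2)$. The posterior has the form in (1), where $U$ is the negative log-likelihood plus $\|x\|^2/(2\tau^2)$ and

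$$\kappa=\frac{w}{(1-w)\sqrt{2\pi\tau^2}}.$$

The model is $S=\{j:x_j\ne0\}$, and we write $S+j$ for $S\cup\{j\}$. Throughout, $0<m<M$. We write $\mathcal F_d(m,M)$ for the set of $C^2$ functions on $\mathbb R^d$ with $mI\preceq\nabla^2U\preceq MI$.

To cover other priors, let $\rho$ be any non-zero measure on $\mathbb R^k$ with $\int e^{-a\|u\|^2}\rho(\mathrm du)<\infty$ for all $a>0$. For a function $U$ of $p$ blocks $x_j\in\mathbb R^k$, let

$$\pi_U(\mathrm dx)\propto e^{-U(x)}\prod_{j=1}^p\rho(\mathrm dx_j).$$

The case (1) has $k=1$ and $\rho=\rho_\kappa:=\delta_0+\kappa\,\mathrm du$.

An algorithm knows $\rho$, $m$ and $M$, and learns about $U$ by *queries*. A query returns the value of $U$, and of all its derivatives that exist, at a chosen point. Queries may be random and adaptive. For lower bounds all other computation is free. This covers PDMP samplers, Hamiltonian Monte Carlo, tempering, and reversible jump MCMC with any proposal built from such evaluations.

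### 2.2 The Reversible Jump Bouncy Particle Sampler

We use the version with Gaussian velocities (Chevallier et al., 2020, Proposition 2). The state is $(S,x,v)$, with $x_j=v_j=0$ for $j\notin S$, and $\dot x=v$ between events. Let $\varphi$ be the standard normal density. There are four types of event.

1. At rate $(v\cdot\nabla U(x))_+$, the velocity $v_S$ is reflected in the hyperplane orthogonal to $\nabla_SU(x)$.
2. At rate $\lambda$, the velocity $v_S$ is refreshed from $\mathcal N(0,I)$.
3. When $x_j$ hits zero, variable $j$ is removed with probability $q$.
4. Each $j\notin S$ is added at rate $\beta=2q\kappa\varphi(0)$, with a velocity drawn from the density $\frac12|\alpha|e^{-\alpha^2/2}$.

Reflections are simulated by thinning. The bound is $(v\cdot\nabla U(x))_++M\|v\|^2s$, where $(x,v)$ is the state after the last event or proposal and $s$ is the time since then.

## 3 A Criterion for General Priors

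Say that $\rho$ satisfies $\mathrm{BL}(m,M)$ if

$$\operatorname{Var}_{\pi_W}(\psi)\le\mathbb E_{\pi_W}\big[\nabla\psi^{T}(\nabla^2W-mI)^{-1}\nabla\psi\big]\tag{3}$$

for all $\psi\in C_c^\infty(\mathbb R^k)$, all $\eta>0$ and all $W\in\mathcal F_k(m+\eta,M-\eta)$. The condition involves a single block. It says that the Brascamp–Lieb inequality survives the replacement of Lebesgue measure by $\rho$, at a cost of $m$ units of curvature.

**Theorem 1.** *Suppose $\rho$ satisfies $\mathrm{BL}(m,M)$. Let $U\in C^2(\mathbb R^{kp})$ have $\nabla^2U\succeq(m+\delta)I$ for some $\delta>0$, and let each $k\times k$ diagonal block of $\nabla^2U$ be at most $MI$. Then for every $C^1$ function $f$ with polynomially bounded gradient,*

$$\operatorname{Var}_{\pi_U}(f)\le\delta^{-1}\,\mathbb E_{\pi_U}\|\nabla f\|^2.$$

**Theorem 2.** *Suppose $\rho$ does not satisfy $\mathrm{BL}(m,M)$. There is $c>0$ such that, for all large $p$, there are smooth $U_0,U_1,\dots,U_J\in\mathcal F_{kp}(m,M)$ with $\|\nabla U_s(0)\|=O(\sqrt p)$ and the following property. If an algorithm makes at most $e^{cp}$ queries in expectation on $U_0$, then for some $s$ its output on $U_s$ is at total variation distance at least $1-e^{-cp}$ from $\pi_{U_s}$.*

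Condition (3) becomes weaker as $m$ increases. Let $m_c$ be the infimum of the $m<M$ for which it holds, with $m_c=M$ if there are none. For $m>m_c$, every target with $U\in\mathcal F_{kp}(m,M)$ has Poincaré constant at most $1/(m-m_c)$. For $m<m_c$, the class is exponentially hard. Lebesgue measure has $m_c=0$, which is the familiar boundary of log-concavity.

A Poincaré inequality measures how well continuous motion explores the target. Hence, away from the point $m=m_c$, either continuous motion faces no bottleneck anywhere in the class, or no kind of move makes the class tractable. If $\rho$ has a log-density with Lipschitz gradient, the Poincaré inequality already gives a polynomial-time sampler (Chen et al., 2022). Atoms need a further argument, which we give next.

## 4 Dirac Spike-and-Slab Priors

### 4.1 The Critical Rate

For $0<\nu<1$, the function in (2) is

$$D_{1-\nu}(z)=\frac{e^{-z^2/4}}{\Gamma(\nu)}\int_0^\infty s^{\nu-1}(s+z)\,e^{-sz-s^2/2}\,\mathrm ds.\tag{4}$$

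**Proposition 1.** *The measure $\rho_\kappa$ satisfies $\mathrm{BL}(m,M)$ if and only if $\kappa\ge\kappa_c$. We have $0<\kappa_c<\infty$, and*

$$\frac{\kappa_c}{\sqrt M}\sim\frac{\sqrt{2/\pi}}{e\,\nu}\quad(\nu\to0),\qquad\frac{\kappa_c}{\sqrt M}\sim\frac{1-\nu}{\sqrt{2\log\{1/(1-\nu)\}}}\quad(\nu\to1).$$

### 4.2 Mixing

The next result concerns the posterior distribution of the model. It bounds only the diagonal of the Hessian from above.

**Theorem 3.** *Let $\rho=\rho_\kappa$ with $\kappa\ge\kappa_c$. Let $U\in C^2(\mathbb R^p)$ satisfy $\nabla^2U\succeq mI$ and $\partial_j^2U\le M$ for all $j$. Then every function $f$ of the model satisfies*

$$\operatorname{Var}_{\pi_U}f(S)\le K\,\mathbb E_{\pi_U}\sum_{j\notin S}\{f(S+j)-f(S)\}^2,\qquad K=\min\Big\{\frac\kappa{\kappa-\kappa_c},\;e(p+1)\Big\}.$$

Consider the reversible chain on models that adds each variable at rate $\kappa$ and removes variables at the rates required by detailed balance. Theorem 3 shows that its spectral gap is at least $\kappa-\kappa_c$ in every dimension. Passing from this idealised chain to the sampler gives our main result.

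**Theorem 4.** *Consider the targets (1).*

*(a) Let $\kappa\ge\kappa_c$. Run the sampler of Section 2.2 from the empty model, with $q=1/(2p)$ and $\lambda=\sqrt p$. There is $C=C(m,M,\kappa)$ such that, for every $U\in\mathcal F_p(m,M)$ and $\varepsilon\in(0,1)$, the position at the $n$th refreshment is within $\varepsilon$ of $\pi$ in total variation once*

$$n\ge CKp^{5/2}\big\{p+\|\nabla U(0)\|^2+\log(1/\varepsilon)\big\}.$$

*The expected number of queries up to that time is at most $Cn^2$.*

*(b) Let $0<\kappa\le\kappa_0<\kappa_c$. Then the conclusion of Theorem 2 holds, with $c$ and the required size of $p$ depending only on $m$, $M$ and $\kappa_0$.*

The uniformity in (b) means that the lower bound also covers priors with $w\to0$ as $p\to\infty$.

**Remark 1.** Under the weaker hypothesis of Theorem 3 we still have $\nabla^2U\preceq pMI$. Use this bound for thinning and take $\lambda=p$. The proof of (a) then gives $p^4$ in place of $p^{5/2}$, and the number of queries remains polynomial.

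## 5 Examples

### 5.1 Logistic and linear regression

Suppose the likelihood is log-concave, with curvature at most $L$ along each coordinate. We can take $m=\tau^{-2}$ and $M=\tau^{-2}+L$, so that $\nu=1/(1+L\tau^2)$. The condition $\kappa\ge\kappa_c$ becomes a bound on the prior odds,

$$\frac w{1-w}\ge\frac{\Gamma(\nu)}{\sqrt\nu}\max_z\big\{-D_{1-\nu}(z)D_{1-\nu}(-z)\big\}.\tag{5}$$

For logistic regression with covariate columns $X_j$ we have $L=\max_j\|X_j\|^2/4$. Under (5) the sampler therefore mixes in polynomial time for all responses, however strongly the covariates are correlated.

For quadratic $U$, Montanari and Wu (2024), building on Bauerschmidt and Bodineau (2019), give a sufficient condition for efficient sampling. It is the strict form of (3), restricted to linear $\psi$ and to $W''=M$. For $\rho_\kappa$ with $M=1$ and small $\kappa$, it holds when $1-\nu\le c/\log(1/\kappa)$. By Proposition 1, the full class is tractable only when $1-\nu$ is at most about $\kappa\sqrt{2\log(1/\kappa)}$, which is exponentially smaller. So their guarantee cannot be extended to other likelihoods on the strength of Hessian bounds alone.

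### 5.2 Other priors

A common way to avoid trans-dimensional moves is to replace the atom by a narrow density (George and McCulloch, 1993). Other priors select several parameters at once, or use a slab that vanishes at zero, such as the moment prior of Johnson and Rossell (2012).

**Proposition 2.** *Condition $\mathrm{BL}(m,M)$ fails, and so Theorem 2 applies, in each of these cases:*

1. *$\rho=\mathcal N(0,h^2)+\kappa\,\mathrm du$ on $\mathbb R$, with $\kappa<\kappa_c$ and $h$ small enough;*
2. *$\rho=\delta_0+\kappa\,\mathrm du$ on $\mathbb R^k$ with $k\ge2$, for every $\kappa>0$ and all $m<M$;*
3. *$\rho=\delta_0+\kappa u^2\,\mathrm du$ on $\mathbb R$, for every $\kappa>0$ and all $m<M$.*

In the last two cases the construction of Section 2.2 breaks down, because the trajectory never reaches the smaller model. The proposition shows that no other construction is efficient on the whole class, even when $M/m$ is arbitrarily close to one.

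## 6 Discussion

We have found the exact boundary of tractability for spike-and-slab targets described by curvature bounds, and shown that a reversible jump PDMP sampler reaches it. Several questions remain.

First, the threshold is a worst-case statement. Condition (5) requires a weak likelihood or a large inclusion probability. The hard potentials are not regression likelihoods, and the constant $c$ can be small. Theorem 4(b) therefore does not say that a particular sparse regression is hard. It says that any guarantee below $\kappa_c$ must use more than bounds on the Hessian. It would be useful to know how the threshold moves when higher derivatives are also controlled.

Second, the tuning in Theorem 4(a) was chosen to keep the proof short, and we have not optimised the exponents. The theorem does not cover ZigZag, or a removal probability that stays fixed as $p$ grows.

Third, our priors are products. Priors that fuse parameters place mass on overlapping hyperplanes, and we do not know whether their threshold is still set by a low-dimensional inequality.

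# Supplementary Material

## A Proofs

Call a measurable function *tame* if its norm is bounded by a polynomial. Write

$$\mathsf H(U,f,R)=\begin{pmatrix}\nabla^2U-mI&\nabla f\\ \nabla f^T&R\end{pmatrix}.$$

### A.1 Proof of Theorem 1

We first put (3) in a form that allows the Hessian to touch its bounds.

**Lemma 1.** *Assume $\mathrm{BL}(m,M)$. Let $W\in\mathcal F_k(m,M)$ and $\psi\in C^1$. If $\nabla\psi$ and $R$ are tame and $\mathsf H(W,\psi,R)\succeq0$, then $\operatorname{Var}_{\pi_W}\psi\le\mathbb E_{\pi_W}R$.*

*Proof.* For $0<\eta<1$, let $W_\eta=(1-\eta)W+\eta(m+M)\|u\|^2/4$. This function is allowed in (3), and

$$\nabla\psi^T(\nabla^2W_\eta-mI)^{-1}\nabla\psi\le R/(1-\eta).$$

Cutting off and mollifying extends (3) for $W_\eta$ to our $\psi$. Now let $\eta\to0$ and use dominated convergence. ∎

We prove the following claim by induction on $p$. If $U\in C^2$ has diagonal Hessian blocks at most $MI$, $f\in C^1$, and $\nabla f$ and $R$ are tame, then

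$$\mathsf H(U,f,R)\succeq0\quad\Longrightarrow\quad\operatorname{Var}_{\pi_U}f\le\mathbb E_{\pi_U}R.\tag{6}$$

The theorem is the case $R=\|\nabla f\|^2/\delta$. For $p=0$ the claim is trivial.

Write $x=(y,u)$, where $u$ is the last block, and let a subscript $y$ denote conditioning on $y$. Define

$$\bar U(y)=-\log\int e^{-U(y,u)}\rho(\mathrm du),\qquad\bar f=\mathbb E_yf,\qquad\bar R=\mathbb E_yR-\operatorname{Var}_yf.$$

The hypotheses bound every entry of $\nabla^2U$. For $\|u\|\ge C(1+\|y\|)$, the conditional density of $u$ with respect to $\rho$ is therefore at most $Ce^{-m\|u\|^2/4}$. So conditional moments are tame in $y$, and we can differentiate under the integral:

$$\nabla^2\bar U=\mathbb E_y\nabla_y^2U-\operatorname{Cov}_y(\nabla_yU),\qquad\nabla\bar f=\mathbb E_y\nabla_yf-\operatorname{Cov}_y(f,\nabla_yU).$$

In particular $\nabla\bar f$ and $\bar R$ are tame, and the diagonal blocks of $\nabla^2\bar U$ are at most $MI$.

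Fix a vector $a\in\mathbb R^{k(p-1)}$ and a scalar $b$, and put

$$\psi=a\cdot\nabla_yU+bf,\qquad Q=a^T(\nabla_y^2U-mI)a+2b\,a\cdot\nabla_yf+b^2R.$$

The formulae above give

$$(a,b)^T\,\mathsf H(\bar U,\bar f,\bar R)\,(a,b)=\mathbb E_yQ-\operatorname{Var}_y\psi.\tag{7}$$

For fixed $y$, the matrix $\mathsf H(U(y,\cdot),\psi,Q)$ represents the quadratic form $\mathsf H(U,f,R)$ on the $u$-directions and the vector $(a,0,b)$. It is thus positive semi-definite, and Lemma 1 shows that (7) is non-negative.

Hence $(\bar U,\bar f,\bar R)$ satisfies the hypotheses of the claim. The marginal law of $y$ is $\pi_{\bar U}$, so by induction

$$\operatorname{Var}f=\mathbb E\operatorname{Var}_yf+\operatorname{Var}\bar f\le\mathbb E\operatorname{Var}_yf+\mathbb E\bar R=\mathbb ER.\qquad∎$$

### A.2 Proof of Theorem 2

**A convex function with a concave marginal.** Take $W$, $\psi$ and $\eta$ that violate (3). Add constants so that $\int e^{-W}\mathrm d\rho=1$ and $\mathbb E_{\pi_W}\psi=0$. After reducing $\eta$, we can choose a smooth $R$, constant outside a compact set, with

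$$R\ge\nabla\psi^T(\nabla^2W-mI)^{-1}\nabla\psi+\eta,\qquad a:=\operatorname{Var}_{\pi_W}\psi-\mathbb E_{\pi_W}R>\eta.\tag{8}$$

For $t\in\mathbb R$, define

$$\phi(u,t)=W(u)+t\psi(u)+\tfrac12t^2R(u),\qquad F(t)=-\log\int e^{-\phi(u,t)}\rho(\mathrm du).$$

At $t=0$, the Hessian of $\phi-m\|u\|^2/2$ in $(u,t)$ is $\mathsf H(W,\psi,R)$, which is uniformly positive definite by (8). It changes by $O(|t|)$ uniformly in $u$. Since $\psi$ and $R$ are bounded, $F(t)=-at^2/2+O(|t|^3)$.

We can therefore fix $r\in(0,1/2]$ such that, for $|t|\le r$:

- the function $\phi-m\|u\|^2/2$ is strongly convex in $(u,t)$;
- $\nabla_u^2\phi\preceq MI$;
- $|F(t)+at^2/2|\le\epsilon$, where $\epsilon=ar^2/512$.

**The family of potentials.** Let $p=Nd$, where $N$ is a constant chosen below. For other $p$, append fewer than $N$ independent blocks with potential $W$.

By Hoeffding's inequality, at most a fraction $e^{-d/8}$ of the points of $\{-r,r\}^d$ differ from a given point in fewer than $d/4$ places. A greedy choice thus gives points $t^1,\dots,t^J$, with $J\ge e^{d/8}$, at mutual Euclidean distance at least $r\sqrt d$. Let $B_s$ be the closed ball of radius $b=r\sqrt d/4$ about $t^s$, and put

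$$G_0(t)=\frac a2\|t\|^2,\qquad G_s(t)=G_0(t)-\frac{ab^2}8\Big(1-\frac{\|t-t^s\|^2}{b^2}\Big)_+^2.$$

The function $(1-\|y\|^2)_+^2$ is $C^1$, with Hessian at most $8I$ off the unit sphere. So $G_s$ is convex. It equals $G_0$ outside $B_s$, and $G_s(t^s)=G_0(t^s)-4\epsilon d$.

Index the blocks as $x_{li}$, with $l\le d$ and $i\le N$. For $s=0,\dots,J$, define

$$H_s(x,t)=\sum_{l,i}\phi(x_{li},t_l)+NG_s(t),\qquad U_s(x)=\min_{t\in[-r,r]^d}H_s(x,t).$$

Then $U_s-m\|x\|^2/2$ is convex, being a partial minimum of a jointly convex function. Also $M\|x\|^2/2-U_s$ is convex, being a maximum of convex functions. In particular $U_s$ is differentiable. Each block of $\nabla U_s(0)$ has the form $\nabla_u\phi(0,t_l)$, so $\|\nabla U_s(0)\|=O(\sqrt p)$.

Let $T(x)$ be the minimiser for $s=0$. It is unique and Lipschitz in $x$, because $H_0$ is strongly convex in $t$ and $\nabla_tH_0$ is Lipschitz in $x$. The sets $A_s=\{x:T(x)\in B_s\}$ are therefore closed and a positive distance apart.

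If $x\notin A_s$, then $H_s(x,\cdot)=H_0(x,\cdot)$ near $T(x)$. So $T(x)$ is a local, and hence global, minimiser of the convex function $H_s(x,\cdot)$. This shows that

$$U_s=U_0\quad\text{outside }A_s.\tag{9}$$

**Where the mass lies.** Let $Z_s=\int e^{-U_s}\mathrm d\rho^{\otimes p}$. For fixed $t$,

$$\int e^{-H_s(x,t)}\rho^{\otimes p}(\mathrm dx)=\exp\Big[-N\Big\{\sum_lF(t_l)+G_s(t)\Big\}\Big].$$

Taking $t=t^s$ gives $Z_s\ge e^{3\epsilon p}$ for $s\ge1$. For $s=0$ the integral is at most $e^{\epsilon p}$ for every $t$.

Take a grid in $[-r,r]^d$ with $N+1$ equally spaced values per coordinate. Since $|\partial H_0/\partial t_l|\le CN$, we have $e^{-U_0(x)}\le e^{Cd}\sum_{t\in\text{grid}}e^{-H_0(x,t)}$. Fix $N$ with $C+\log(N+1)\le\epsilon N$. Then $Z_0\le e^{2\epsilon p}$, and by (9),

$$\pi_{U_s}(A_s^c)\le Z_0/Z_s\le e^{-\epsilon p}.$$

Now convolve every $U_s$ with the same symmetric mollifier of radius $h$, and replace $A_s$ by its closed $h$-neighbourhood. The new potentials are smooth, lie in $\mathcal F_{kp}(m,M)$, and differ from the old ones by a quantity in $[0,Mh^2/2]$. For small $h$ the sets $A_s$ remain disjoint, (9) and the gradient bound still hold, and $\pi_{U_s}(A_s^c)\le2e^{-\epsilon p}$.

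**Counting queries.** Run the algorithm on $U_0$. Each query point, and the output, lies in at most one $A_s$. So for some $s$, the probability that any of them lies in $A_s$ is at most $(e^{cp}+1)/J$.

Outside that event, (9) shows that the run on $U_s$ with the same random numbers is identical, and its output is not in $A_s$. The total variation error on $U_s$ is thus at least

$$1-(e^{cp}+1)e^{-p/(8N)}-2e^{-\epsilon p}.$$

Any $c<\min\{\epsilon,1/(16N)\}$ gives the result. ∎

The value of $c$ and the required size of $p$ can be chosen to depend only on $k$, $m$, $M$, $\eta$, and bounds on $\psi$, $R$ and their first two derivatives.

### A.3 Proof of Proposition 1

Rescaling $u$ by $\sqrt M$ reduces us to $M=1$ and $m=\nu$.

**A formula for $\kappa_c$.** Let

$$Y(z)=\int_0^\infty s^{\nu-1}e^{sz-s^2/2}\mathrm ds,\qquad a=Y'/Y,\qquad b(z)=a(z)-z.$$

Integration by parts gives $Y''=zY'+\nu Y$, so $a'=za+\nu-a^2$. The function $a$ is positive and increasing, since it is the mean in an exponential family on $(0,\infty)$.

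The Wronskian $Y'(z)Y(-z)+Y(z)Y'(-z)$ has logarithmic derivative $z$. By the duplication formula its value at zero is $\sqrt{2\pi}\,\Gamma(\nu)$. Together with (4), this gives

$$b(z)+b(-z)=\frac{\sqrt{2\pi}\,\Gamma(\nu)e^{z^2/2}}{Y(z)Y(-z)}>0,\qquad b(z)=\frac{\Gamma(\nu)e^{z^2/4}D_{1-\nu}(-z)}{Y(z)}.$$

Hence $\kappa_c=\sup_z[-b(z)b(-z)/\{b(z)+b(-z)\}]$. The quadratic form

$$\mathcal Q_z(g_+,g_-)=b(z)g_+^2+b(-z)g_-^2+\kappa(g_+-g_-)^2$$

has positive trace and determinant $b(z)b(-z)+\kappa\{b(z)+b(-z)\}$. So it is non-negative for every $z$ if and only if $\kappa\ge\kappa_c$.

**Two identities.** Let $W\in\mathcal F_1(\nu,1)$, with $W(0)=0$ and $W'(0)=-z$. We use the unnormalised measure $\mu=e^{-W}(\mathrm du+\kappa^{-1}\delta_0)$.

Let $g$ be $C^1$ on each closed half-line, with $g$ and $g'$ tame and with limits $g_\pm$ at $0\pm$. Put $\chi=W'g-g'$ away from zero, and $\chi(0)=-\kappa(g_+-g_-)$. Let $\psi$ be continuous and piecewise $C^1$, with $\psi'$ tame. Integration by parts on each half-line gives

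$$\int\psi\chi\,\mathrm d\mu=\int\psi'g\,e^{-W}\mathrm du.\tag{10}$$

Away from zero, $\chi^2e^{-W}=(g'^2+W''g^2)e^{-W}-(W'g^2e^{-W})'$. Therefore

$$\int\chi^2\mathrm d\mu-\int(W''-\nu)g^2e^{-W}\mathrm du=\int(g'^2+\nu g^2)e^{-W}\mathrm du-z(g_+^2-g_-^2)+\kappa(g_+-g_-)^2.\tag{11}$$

We have $W\le W_z:=u^2/2-zu$. With $r(u)=a(z-u)$, the equation for $a'$ gives

$$(g'^2+\nu g^2)e^{-W_z}=(g'+rg)^2e^{-W_z}-(rg^2e^{-W_z})'.$$

So the integral on the right of (11) contributes at least $a(z)g_+^2$ over $u>0$. By symmetry it contributes at least $a(-z)g_-^2$ over $u<0$. Thus

$$\int\chi^2\mathrm d\mu-\int(W''-\nu)g^2e^{-W}\mathrm du\ge\mathcal Q_z(g_+,g_-).\tag{12}$$

Equality holds if $W=W_z$ and $g$ is proportional to $Y(z-u)$ on $u>0$ and to $Y(u-z)$ on $u<0$.

**The case $\kappa\ge\kappa_c$.** Let $\psi\in C^1$, with $\psi'$ tame. Suppose $R\ge0$ and $\psi'^2\le(W''-\nu)R$ away from zero. We claim that

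$$\inf_c\int(\psi-c)^2\mathrm d\mu\le\int Re^{-W}\mathrm du.\tag{13}$$

This implies (3).

Assume $\int\psi\,\mathrm d\mu=0$. Take $g(u)=e^{W(u)}\int_u^\infty\psi e^{-W}$ for $u>0$, and $g(u)=-e^{W(u)}\int_{-\infty}^u\psi e^{-W}$ for $u<0$. Strong convexity makes $g$ and $g'$ tame. Also $\chi=\psi$ everywhere, including at zero. By (10), Cauchy–Schwarz and (12),

$$\Big(\int\psi^2\mathrm d\mu\Big)^2\le\int Re^{-W}\mathrm du\int(W''-\nu)g^2e^{-W}\mathrm du\le\int Re^{-W}\mathrm du\int\psi^2\mathrm d\mu,$$

which proves (13).

**The case $\kappa<\kappa_c$.** Choose $z$ and $g_\pm$ with $\mathcal Q_z(g_+,g_-)<0$. Take $W=W_z$ and the bounded $g$ that gives equality in (12). Then $\int\chi^2\mathrm d\mu<(1-\nu)\int g^2e^{-W}\mathrm du$.

Let $\psi(u)=\int_0^ug$. Applying (10) to $\psi-c$ and using Cauchy–Schwarz,

$$\inf_c\int(\psi-c)^2\mathrm d\mu>\frac1{1-\nu}\int\psi'^2e^{-W}\mathrm du.$$

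Multiply $\psi'$ by a continuous cutoff that vanishes at zero and equals one outside a small interval. The inequality persists, and now $\psi\in C^1$ with $\psi'(0)=0$. The conclusion of Lemma 1 then fails for $R=\psi'^2/(1-\nu)$, so $\mathrm{BL}(m,M)$ fails.

**Asymptotics.** Put $\delta=1-\nu$. By (4), $\kappa_c=\sup_{z\ge0}A(z)B(z)$, where

$$A(z)=\frac1{\Gamma(\nu)}\int_0^\infty s^{-\delta}(s+z)e^{-sz-s^2/2}\mathrm ds,\qquad B(z)=\int_0^\infty s^{-\delta}(z-s)\varphi(s-z)\,\mathrm ds.$$

In $A$, substitute $y=sz+s^2/2$, so that $z/y\le1/s\le(z+\sqrt y)/y$. Jensen's inequality for the Gamma$(\nu)$ distribution gives $z^\delta\le A(z)\le(z+\sqrt\nu)^\delta$.

Integrating by parts, $B=-\varphi(z)+\delta(B_1+B_2)$, where

$$B_1=\int_1^\infty\frac{\varphi(s-z)}{s^{1+\delta}}\mathrm ds,\qquad B_2=\int_0^1\frac{\varphi(s-z)-\varphi(z)}{s^{1+\delta}}\mathrm ds.$$

Here $0\le B_1\le1$, and $B_1\sim z^{-1-\delta}$ as $z\to\infty$, uniformly in $\delta$. Also $|B_2|\le\nu^{-1}\max_{[z-1,z]}|\varphi'|$. For fixed $\nu$ we get $AB\sim\delta/z$ as $z\to\infty$, so the supremum is positive and attained.

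As $\nu\to0$, we have $A\to z$ and $\nu B_2\to z\varphi(z)$ locally uniformly. The product $\nu AB_2$ has uniformly small tails, and $A(\delta B_1-\varphi)$ is uniformly bounded. Hence $\nu\kappa_c\to\max_zz^2\varphi(z)=\sqrt{2/\pi}/e$.

As $\delta\to0$, put $z_\delta=\sqrt{2\log(1/\delta)}$. Since $B\le C\delta-\varphi(z)$, positivity of $B$ forces $z\ge(1-o(1))z_\delta$. In that range $AB\le(1+o(1))\delta/z$. This bound is asymptotically attained at $z=(1+\eta)z_\delta$ for each fixed $\eta>0$. Hence $\kappa_c\sim\delta/z_\delta$. ∎

### A.4 Proof of Theorem 3

First let $\kappa>\kappa_c$, and put $K_0=\kappa/(\kappa-\kappa_c)$. For real $y$ and $\Delta$, we have $(y+\Delta)^2\le(\kappa/\kappa_c)y^2+K_0\Delta^2$. Apply this at the atom, with $y=\psi(0)-c$, and use (13) at $\kappa_c$. After normalising,

$$\operatorname{Var}_{\pi_W}(\psi+\Delta1_{\{0\}})\le\mathbb E_{\pi_W}R+K_0\Delta^2\pi_W(\{0\}),\tag{14}$$

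whenever $W\in\mathcal F_1(m,M)$, $R\ge0$, and $\psi'^2\le(W''-m)R$ away from zero.

We now strengthen the induction of Appendix A.1. For each model $S$, let $f_S\in C^1(\mathbb R^p)$ and $R_S$ satisfy $\mathsf H(U,f_S,R_S)\succeq0$, with $\nabla f_S$ and $R_S$ tame. Put $f(x)=f_{S(x)}(x)$, and define $R$ in the same way. We claim that

$$\operatorname{Var}f\le\mathbb ER+K_0\,\mathbb E\sum_{j\notin S}\{f_{S+j}(x)-f_S(x)\}^2.\tag{15}$$

Write $x=(y,u)$. For $T\subseteq\{1,\dots,p-1\}$, let $T_u=T+p$ if $u\ne0$, and $T_u=T$ if $u=0$. Define $\bar U$ as before, and put $\Delta_T(y)=f_T(y,0)-f_{T+p}(y,0)$ and

$$\bar f_T=\mathbb E_yf_{T_u},\qquad\bar R_T=\mathbb E_yR_{T_u}+K_0\Delta_T^2\,\mathbb P_y(u=0)-\operatorname{Var}_yf_{T_u}.$$

Let $\psi=a\cdot\nabla_yU+bf_{T+p}$, and let $Q\ge0$ be formed from $f_{T_u}$ and $R_{T_u}$ as before. Identity (7) becomes

$$(a,b)^T\,\mathsf H(\bar U,\bar f_T,\bar R_T)\,(a,b)=\mathbb E_yQ+K_0b^2\Delta_T^2\,\mathbb P_y(u=0)-\operatorname{Var}_y(\psi+b\Delta_T1_{\{0\}}).$$

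For $u\ne0$ we have $(\partial_u\psi)^2\le(\partial_u^2U-m)Q$. By (14) the right-hand side is non-negative, so the induction hypothesis applies to $(\bar U,\bar f,\bar R)$.

For $j<p$, the two functions $\bar f_{T+j}(y)$ and $\bar f_T(y)$ are averages over the same conditional law of $u$. This is where we use that a change of model leaves the position fixed. Jensen's inequality gives

$$(\bar f_{T+j}-\bar f_T)^2\le\mathbb E_y(f_{T_u+j}-f_{T_u})^2.$$

Adding $\mathbb E\operatorname{Var}_yf$ to the bound on $\operatorname{Var}\bar f$ proves (15). Constant $f_S$ and $R_S=0$ give the theorem with constant $K_0$.

For any $\kappa\ge\kappa_c$, apply this result at $\kappa'=\kappa(1+1/p)$, where the constant is at most $p+1$. The unnormalised weight of each model at $\kappa'$ is between $1$ and $e$ times its weight at $\kappa$. Writing the variance as $\inf_c\mathbb E(f-c)^2$ gives the inequality at $\kappa$ with constant $e(p+1)$. ∎

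### A.5 Proof of Theorem 4

We first check invariance, since the velocities are unbounded.

**Lemma 2.** *The sampler without refreshment does not explode. It preserves the law $\bar\pi$ under which $x\sim\pi$ and $v_S\sim\mathcal N(0,I)$.*

*Proof.* The speed increases only at additions, whose total rate is at most $p\beta$. So the speed, position and reflection rate are bounded on bounded time intervals. Each coordinate hits zero at most once between successive reflections or additions. Thus there is no explosion.

Suppress reflections, and start from the $\sigma$-finite measure $\omega=\{\delta_{(0,0)}+\kappa\,\mathrm du\,\varphi(v)\mathrm dv\}^{\otimes p}$. The coordinates then evolve independently, and each has at most one removal followed by at most one addition.

A removal at time $s$ from velocity $v$ has weight $q\kappa|v|\varphi(v)\,\mathrm dv\,\mathrm ds$. By the choice of $\beta$, an addition has the same weight. The remaining factors are $e^{-\beta s}$ for an inactive period of length $s$, and $1-q$ for a crossing without removal. So this path measure is unchanged by reversing time and negating velocities.

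Reflection is an involution that preserves $\omega$ and commutes with negation. The symmetry therefore persists when reflections are inserted at given times $t_i$, with these times also reversed. Sum these measures over the number of reflections and integrate over their times. Relative to the result, the law on $[0,t]$ of the sampler started from $\bar\pi$ has density proportional to

$$\exp\Big\{-U(X_0)-\int_0^t(V_s\cdot\nabla U(X_s))_+\,\mathrm ds\Big\}\prod_i\big(V_{t_i-}\cdot\nabla U(X_{t_i})\big)_+.$$

The product is unchanged by reversal, because reflection changes the sign of $v\cdot\nabla U$. The exponential is unchanged because $U(X_t)-U(X_0)=\int_0^tV_s\cdot\nabla U(X_s)\,\mathrm ds$. Hence $(X_t,-V_t)$, and so $(X_t,V_t)$, has law $\bar\pi$. ∎

**Proof of (a).** Positive constants $c$ and $C$ depend only on $m$, $M$ and $\kappa$. Let $P$ be the transition kernel of the position between refreshments. Let $(X_t)$ be the stationary process of Lemma 2, and let $T$ and $T'$ be independent exponential times of rate $\lambda$. In $L^2(\pi)$, define

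$$\mathcal E(f)=\tfrac12\mathbb E\{f(X_T)-f(X_0)\}^2=\langle f,f-Pf\rangle.$$

Since $|T-T'|$ has the law of $T$, Jensen's inequality and stationarity give

$$\|Pf\|^2\le\mathbb E\Big\{\int_0^\infty\lambda e^{-\lambda t}f(X_t)\,\mathrm dt\Big\}^2=\mathbb Ef(X_T)f(X_{T'})=\|f\|^2-\mathcal E(f).\tag{16}$$

We bound the variance within and between models separately, in the spirit of Madras and Randall (2002). We only use times $T=t\in[\frac12p^{-1/2},p^{-1/2}]$, an event of constant probability.

*Within models.* Fix $S$, with $d=|S|\ge1$, and let $y=x+tv$. By convexity, the integrated reflection rate along the segment from $x$ to $y$ is $U(y)-\min_{[x,y]}U$. If the minimum is at an endpoint, this equals $\{U(y)-U(x)\}_+$. Otherwise it is at most $M\|y-x\|^2/2$.

The probability of no addition or removal along the segment is at least $e^{-p\beta t}(1-q)^p\ge c$. Put $\sigma^2=t^2/(1+Mt^2)$. The transition kernel at time $t$ then dominates

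$$c\,(1+Mt^2)^{-d/2}\,\mathcal N(y;x,\sigma^2I)\min\{1,e^{U(x)-U(y)}\}\,\mathrm dy.$$

Here $(1+Mt^2)^{-d/2}\ge e^{-M/2}$, and the last two factors describe the accepted moves of random walk Metropolis.

Theorem 1 of Andrieu et al. (2024) states that, for a potential in $\mathcal F_d(m,M)$, random walk Metropolis with $\mathcal N(0,\sigma^2I)$ increments has spectral gap at least $1.972\times10^{-4}\,m\sigma^2e^{-2Md\sigma^2}$. In our case this is at least $c/p$. Averaging over $S$ and $t$,

$$\mathbb E\operatorname{Var}(f\mid S)\le Cp\,\mathcal E(f).\tag{17}$$

*Between models.* Start from any position with model $S$, and fix $j\notin S$. With probability at least $c\beta t\ge cp^{-3/2}$, all of the following hold:

- the initial velocity has $\|v\|^2\le2p$;
- $j$ is the only variable outside $S$ whose addition clock rings by time $t$;
- its new velocity has $|\alpha|\le1$.

Condition on this event, and suppress removals for the moment. The squared speed is at most $3p$. Just after a reflection $v\cdot\nabla U\le0$, and until the next event it grows at rate at most $3pM$. So with probability at least $e^{-3pMt^2}\ge e^{-3M}$, there is at most one reflection before the addition and at most one after it.

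The path then has at most four straight pieces, and its coordinates hit zero at most $4p$ times in total. Restoring removals leaves it unchanged with probability at least $(1-q)^{4p}\ge1/16$. Hence the model at time $T$ is $S+j$ with probability at least $cp^{-3/2}$.

Put $\bar f(S)=\mathbb E(f\mid S)$. By Theorem 3, the triangle inequality and (17),

$$\operatorname{Var}\bar f\le CKp^{3/2}\,\mathbb E\{\bar f(S_T)-\bar f(S_0)\}^2\le CKp^{3/2}\{\mathcal E(f)+\mathbb E\operatorname{Var}(f\mid S)\}\le CKp^{5/2}\mathcal E(f).$$

Adding (17) gives $\operatorname{Var}f\le\Lambda\,\mathcal E(f)$, with $\Lambda=CKp^{5/2}$.

*Starting from the empty model.* Apply (16) repeatedly to $f=1_A-\pi(A)$. The origin is an atom of $\pi$, so

$$|P^n(0,A)-\pi(A)|\le\pi(\{0\})^{-1/2}\|P^nf\|\le\pi(\{0\})^{-1/2}e^{-n/(2\Lambda)}.$$

Strong convexity gives

$$\pi(\{0\})^{-1}\le\big(1+\kappa\sqrt{2\pi/m}\big)^p\exp\{\|\nabla U(0)\|^2/(2m)\},$$

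and the bound on $n$ follows.

*Number of queries.* Let $\ell_s$ be the length of the path up to time $s$, and $\ell$ its length at the $n$th refreshment. The rate of proposed reflections is at most $\|V_s\|\{\|\nabla U(0)\|+M\ell_s\}$. Their expected number is therefore at most $\mathbb E\{\|\nabla U(0)\|\ell+M\ell^2/2\}$.

An addition raises the squared speed by $2$ on average. So the length travelled between two refreshments has second moment at most $p\,\mathbb ET^2+2p\beta\,\mathbb ET^3\le C$, and $\mathbb E\ell^2\le Cn^2$. The expected number of additions is at most $Cn$, and there are no more removals than additions. Since $\|\nabla U(0)\|\le n$, the total is at most $Cn^2$.

**Proof of (b).** For each $\kappa<\kappa_c$, Proposition 1 gives a triple $(W,\psi,R)$ satisfying (8). The same triple works in a neighbourhood of $\kappa$, after adjusting additive constants. So finitely many triples cover any interval $[\kappa_1,\kappa_0]$ with $\kappa_1>0$.

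For small $\kappa$, take $W=(m+M)u^2/4-hu$, with $h>0$ chosen so that $\pi_W(\{0\})=1/2$. Fix $\psi\in C_c^\infty$ equal to one near zero. Put $\eta=\min\{1/16,(M-m)/4\}$ and $R=2\psi'^2/(M-m)+\eta$.

As $\kappa\to0$ we have $h\to\infty$, so $\operatorname{Var}_{\pi_W}\psi\to1/4$ and $\mathbb E_{\pi_W}R\to\eta$. Thus (8) holds for all small $\kappa$, with $\eta$, $R$ and $\psi$ fixed up to the centring of $\psi$. The observation at the end of Appendix A.2 gives the uniformity. ∎

### A.6 Proof of Proposition 2

In case 1, take $W$ and $\psi$ that violate (3) for $\rho_\kappa$. Both sides of (3) converge to their values under $\rho_\kappa$ as $h\to0$, so the violation persists.

In cases 2 and 3, take $W=(m+M)\|u\|^2/4$. Choose smooth $\psi_h$ with values in $[0,1]$, equal to one near the origin and supported in the ball of radius $h$, such that $\int\|\nabla\psi_h\|^2\mathrm d\rho\to0$ as $h\to0$.

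For $k\ge3$, and in case 3, a rescaled bump function $\psi(u/h)$ will do, with energy of order $h^{k-2}$ and $h$ respectively. For $k=2$, use $\zeta(\log\|u\|/\log h)$, where $\zeta$ is smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. Its energy is of order $1/\log(1/h)$.

The right-hand side of (3) then tends to zero. The left-hand side tends to $\pi_W(\{0\})\{1-\pi_W(\{0\})\}$, which is positive. ∎
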